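# How many sparse fixed effects can a short panel tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study a linear panel data model with fixed $T$, contemporaneously exogenous regressors, and sparse fixed effects of arbitrary size. Regressors and errors are i.i.d. across units, and the unknown error distribution may depend on the regressors. Pua (2015) obtains the limit distribution of the oracle pooled OLS estimator when $O(1)$ effects are large, $o(\sqrt n)$ are small, and none lie in between. I propose an estimator that cancels the distribution of the effects by convex quadratic programming and needs no such gap. Let $s$ effects be unrelated to the regressors and errors, and let $r$ depend on them arbitrarily, where $s,r\le n/3$ and $s+r\to\infty$. With an intercept, bounded regressors, and $p\ge2$ bounded moments, the minimax rate for a slope is
$$n^{-1/2}+\{(\sqrt s+r)/n\}^{1-1/p},$$
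and the estimator attains it. For $r=0$, the oracle slopes can be matched uniformly to first order if and only if $s=o(n^{(p-2)/(p-1)})$. With sub-Gaussian tails the condition is $s=o(n/\log n)$. Sufficiency extends to unbounded regressors under moment conditions, with consistent standard errors. For $r=0$ and $p>2$, a data-driven regularization parameter comes within a factor $\log^2 n$ of the threshold.

Keywords: Incidental parameters, Sparsity, Pooled OLS, Blind deconvolution, Minimax rate
JEL Classification: C13, C14, C23

## 1 Introduction

A researcher with a short panel must decide how much to pool. The decision is hardest when the regressors are only contemporaneously exogenous. The within estimator is then generally inconsistent, and lags need not be valid instruments. Pooled OLS remains available, but one large fixed effect can ruin it. Sparsity offers a way forward, and raises the question of how many nonzero effects can be present before not knowing them has a first-order cost.

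Pua (2015) gives a sufficient condition. He uses a panel lasso to remove the units with large effects and applies pooled OLS to the rest. Let $\kappa_n$ and $\gamma_n$ bound the unit averages of the regressors and of the errors. His Theorem 3 delivers the usual pooled OLS limit when $O(1)$ effects are much larger than both bounds, $o(\sqrt n/(\kappa_n\gamma_n))$ effects are smaller than $\gamma_n$, and all others are zero.

Later work removes the gap between small and large values. Beyhum (2019) and Forneron (2023) obtain oracle limits with outliers that may depend on the data, under conditions that allow $o(\sqrt n)$ of them. With $r$ such outliers and $p$ moments, an error of order $(r/n)^{1-1/p}$ is familiar from robust estimation (see Lugosi and Mendelson (2021) and Minsker, Ndaoud, and Wang (2022)).

More outliers can be tolerated when more is known about the errors. Fan, Tang, and Shi (2018), on whom Pua builds, go beyond $\sqrt n$ with separated effects and centered regressors that are independent of the errors. Work on oblivious outliers uses symmetry (d'Orsi, Novikov, and Steurer 2021) or independence (Norman, Weinberger, and Levy 2022). Diakonikolas et al. (2026) study contaminated responses in a Gaussian linear model. Such assumptions keep a truncated residual uncorrelated with the regressors, which a conditional mean restriction does not. The closest result I know that uses only mean-zero errors is due to Diakonikolas et al. (2023). They estimate the shift between two samples that share an additive contamination but have different error distributions. They allow a contaminated majority, but their sample size bound is exponential in the reciprocal of the accuracy.

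In this paper I find the exact threshold when the errors satisfy only contemporaneous exogeneity and a tail bound. I call an effect *unrelated* if the distribution of the regressors and errors does not vary with it, as in Fan, Tang, and Shi (2018). For slopes, $s$ unrelated effects cost only as much as $\sqrt s$ arbitrary ones. The table shows how many nonzero effects are compatible with the oracle limit when the regressors are bounded and include a constant.

| Tails | Pua (2015): small effects, plus $O(1)$ large ones | Arbitrary effects, any size | Unrelated effects, any size |
|---|---|---|---|
| $p>2$ moments | $o(n^{1/2-1/p})$ | $o(n^{(p-2)/(2p-2)})$ | $o(n^{(p-2)/(p-1)})$ |
| Sub-exponential | $o(\sqrt n/\log n)$ | $o(\sqrt n/\log n)$ | $o(n/\log^2n)$ |
| Sub-Gaussian | $o(\sqrt{n/\log n})$ | $o(\sqrt{n/\log n})$ | $o(n/\log n)$ |

Pua's column uses the order of $\gamma_n$ that the tail condition guarantees. The last two columns are necessary and sufficient, in the uniform sense of Theorem 3. The last column is the main contribution. The gain is specific to slopes and to unrelated effects, and I show that neither restriction can be dropped in general.

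The estimator borrows the cross relation that Xu et al. (1995) use for blind channel identification. I impose it in a kernel distance of the kind studied by Gretton et al. (2012). The new step is to show that this relation recovers the oracle's sample covariance, up to a perturbation governed by $\sqrt s/n$, without recovering the distribution of either the effects or the errors.

Section 2 develops the estimator, the lower bounds, and the choice of regularization parameter. Section 3 shows by example why the panel lasso has to be replaced. Section 4 concludes, and the appendix contains the proofs.

## 2 A cross-relation estimator for the linear model

### 2.1 Setup and notation

The model is
$$y_{it}=\alpha_{i0}+\mathbf x_{it}^{\mathrm T}\boldsymbol\beta_0+\epsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T,\tag{1}$$
where $n\ge2$, and both $T$ and the dimension $d$ of $\boldsymbol\beta_0$ are fixed. Let $\mathbf X_i$ and $\boldsymbol\epsilon_i$ stack the $T$ observations on unit $i$, and let $\bar y_i,\bar{\mathbf x}_i,\bar\epsilon_i$ be time averages. Put
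$$v_i=\bar{\mathbf x}_i^{\mathrm T}\boldsymbol\beta_0+\bar\epsilon_i=\bar y_i-\alpha_{i0},\qquad \mathbf W_n=\frac1{nT}\sum_i\mathbf X_i^{\mathrm T}\mathbf X_i .$$
Write $u\wedge u'=\min\{u,u'\}$, $u_+=\max\{u,0\}$, and $\psi_\lambda(u)=\operatorname{sgn}(u)(|u|\wedge\lambda)$. The point mass at $u$ is $\delta_u$, the $k$th unit vector is $\mathbf e_k$, and $\|\cdot\|$ is the Euclidean or operator norm. I abbreviate "with probability going to one" by wpg 1.

The assumptions are as follows.

**A1 (Two kinds of effects)** $\alpha_{i0}=a_i+b_i$. The vector $\mathbf a$ is nonrandom and has at most $s$ nonzero entries. The vector $\mathbf b$ may depend in any way on all regressors and errors. Both may change with $n$.

**A2 (Sampling)** The pairs $(\mathbf X_i,\boldsymbol\epsilon_i)$ are i.i.d. across $i$.

**A3 (Contemporaneous exogeneity)** $\mathbb E(\epsilon_{it}\mid\mathbf x_{it})=0$ for all $t$.

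**A4 (Second moments)** The law of $(\mathbf X_i,\boldsymbol\epsilon_i)$ and the value of $\boldsymbol\beta_0$ do not depend on $n$. The matrices $\mathbf A=\mathbb E(\mathbf X_i^{\mathrm T}\mathbf X_i)$ and $\mathbf B=\operatorname{Var}(\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i)$ are finite, and $\mathbf A$ is nonsingular.

The $a_i$ are the unrelated effects. Their signs and sizes are unrestricted. Effects that are correlated with the regressors, as happens with a lagged dependent variable, must be counted in $\mathbf b$. Serial correlation, feedback from errors to regressors, and conditional heteroscedasticity or skewness are all allowed.

The benchmark is the oracle that knows every effect:
$$\boldsymbol\beta^*=\mathbf W_n^{-1}\frac1{nT}\sum_{i,t}\mathbf x_{it}(y_{it}-\alpha_{i0}).$$
Under A2–A4, $\sqrt n(\boldsymbol\beta^*-\boldsymbol\beta_0)\xrightarrow{d}N(0,\mathbf A^{-1}\mathbf B\mathbf A^{-1})$. The oracle and my estimator are set to zero when $\mathbf W_n$ is singular.

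I call coordinate $k$ a *slope* if the first regressor is the constant 1 and $k\ge2$, or if $\mathbb E\bar{\mathbf x}_i=\mathbf 0$. Adding a constant to the regressors preserves A3.

### 2.2 Estimation and inference

Fix a coordinate $k$ and define
$$w_i=(\mathbf W_n^{-1}\bar{\mathbf x}_i)_k,\qquad \bar w=\frac1n\sum_iw_i,\qquad z_i=w_i-\bar w,\qquad\sigma^2=\frac1n\sum_iw_i^2 .$$
Since $y_{it}-\alpha_{i0}=(y_{it}-\bar y_i)+v_i$, we have
$$\beta_k^*=\Big(\mathbf W_n^{-1}\frac1{nT}\sum_{i,t}\mathbf x_{it}(y_{it}-\bar y_i)\Big)_k+\frac1n\sum_iz_iv_i+\frac{\bar w}n\sum_iv_i.\tag{2}$$
The first term is observed. If the first regressor is constant, then $\mathbf W_n\mathbf e_1=n^{-1}\sum_i\bar{\mathbf x}_i$, so $\bar w=0$ for $k\ge2$. If $\mathbb E\bar{\mathbf x}_i=\mathbf 0$, then $\bar w=O_p(n^{-1/2})$ under A2 and A4. For a slope, the task is therefore to estimate the middle term.

Consider the observed measures
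$$\mu_0=\frac1n\sum_i\delta_{\bar y_i},\qquad\mu_1=\frac1n\sum_iz_i\delta_{\bar y_i}.$$
When $\mathbf b=\mathbf 0$, each is approximately its counterpart built from the $v_i$, convolved with the same distribution $F=n^{-1}\sum_i\delta_{a_i}$. Convolution commutes, so those counterparts nearly solve $\mu_1*\pi_0=\mu_0*\pi_1$. This equation does not involve $F$.

To measure the fit, take a regularization parameter $\lambda>0$. For a finitely supported signed measure $\mu$, define the Hilbert norm
$$\|\mu\|_\lambda^2=\lambda\int\Big(\int e^{-|\tau-u|/\lambda}d\mu(u)\Big)^2d\tau=\lambda^2\iint\Big(1+\frac{|u-u'|}\lambda\Big)e^{-|u-u'|/\lambda}d\mu(u)\,d\mu(u').$$
Call a pair $(\pi_0,\pi_1)$ of measures on the grid $\{j\lambda/n:j=-n,\dots,n\}$ *feasible* if $\pi_0$ is a probability measure and $\pi_1$ is a signed measure with $\pi_1(\mathbb R)=0$ and $|\pi_1|(\mathbb R)\le\sigma$. Let $(\widehat\pi_0,\widehat\pi_1)$ solve
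$$\min_{(\pi_0,\pi_1)\text{ feasible}}\|\mu_1*\pi_0-\mu_0*\pi_1\|_\lambda^2.\tag{3}$$
This is a convex quadratic program in $O(n)$ variables. Any solution will do; for definiteness, take the one of least Euclidean norm. The estimator is
$$\widehat\beta_k=\Big(\mathbf W_n^{-1}\frac1{nT}\sum_{i,t}\mathbf x_{it}(y_{it}-\bar y_i)\Big)_k+\int u\,d\widehat\pi_1(u)+\frac{\bar w}n\sum_i\psi_\lambda(\bar y_i).\tag{4}$$

The first lemma shows that the program determines the first moment of $\widehat\pi_1$, even if it has many solutions.

**Lemma 1 (Stability of the cross relation).** *Let $F$ be a finitely supported probability measure with $F\{0\}\ge1-\eta>1/2$. For every feasible $(\nu_0,\nu_1)$,*
$$\Big|\int u\,d\widehat\pi_1-\int u\,d\nu_1\Big|\le\frac8{1-2\eta}\Big(\|\mu_1-F*\nu_1\|_\lambda+\sigma\|\mu_0-F*\nu_0\|_\lambda\Big).$$

I apply it with measures built from the realized $v_i$. The oracle's own sampling error then drops out, and what remains comes from how the effects are assigned to units. Let $\tilde v_i$ be the grid point nearest to $v_i$, with ties broken downward. Define
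$$U_0=\frac1n\sum_i(\delta_{\tilde v_i+a_i}-F*\delta_{\tilde v_i}),\qquad U_1=\frac1n\sum_iz_i(\delta_{\tilde v_i+a_i}-F*\delta_{\tilde v_i}),$$
and $Z(\lambda)=\|U_0\|_\lambda+\|U_1\|_\lambda/\sigma$. Set $Z(\lambda)=0$ if $\mathbf W_n$ is singular or $\sigma=0$. Three more quantities enter the bounds:
$$V(\lambda)=\frac1n\sum_i(|a_i|\wedge2\lambda)^2,\qquad L(\lambda)=\frac1n\sum_i(|a_i|\wedge2\lambda),$$
$$R(\lambda)=\frac1n\sum_i(1+\|\bar{\mathbf x}_i\|)\big\{(|v_i|-\lambda)_++(|b_i|\wedge2\lambda)\big\}.$$
Note that $L(\lambda)^2\le V(\lambda)\le4\lambda^2s/n$. Until Section 2.4, $\lambda$ is nonrandom.

**Lemma 2 (Assignment error).** *Under A1 and A2, $\mathbb EZ(\lambda)^2\le8V(\lambda)/n$.*

**Theorem 1 (Distance to the oracle).** *Suppose that A1 holds with $s<n/2$ and that $\mathbf W_n$ is nonsingular. Let $C_n=\|\mathbf W_n^{-1}\|+2\|\mathbf W_n^{-1}\|^{1/2}$. For every $k$ and every $\lambda>0$,*
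$$|\widehat\beta_k-\beta_k^*|\le\frac{9C_n}{1-2s/n}\Big(Z(\lambda)+R(\lambda)+\frac\lambda n\Big)+|\bar w|L(\lambda).\tag{5}$$

The inequality holds for every realization of the data. By Lemma 2, unrelated effects contribute $O_p(\lambda\sqrt s/n)$ to the error of a slope. Bounding the influence of each unit separately would give $\lambda s/n$.

For inference, let $\widehat\epsilon_{it}=y_{it}-\bar y_i+\psi_\lambda(\bar y_i)-\mathbf x_{it}^{\mathrm T}\widehat{\boldsymbol\beta}$ and
$$\widehat{\boldsymbol\Omega}=\Big(\sum_i\mathbf X_i^{\mathrm T}\mathbf X_i\Big)^{-1}\Big(\sum_i\mathbf X_i^{\mathrm T}\widehat{\boldsymbol\epsilon}_i\widehat{\boldsymbol\epsilon}_i^{\mathrm T}\mathbf X_i\Big)\Big(\sum_i\mathbf X_i^{\mathrm T}\mathbf X_i\Big)^{-1}.$$

**Theorem 2 (Consistency and asymptotic normality).** *Assume A1–A4, $\limsup s/n<1/2$, and $\lambda=o(\sqrt n)$.*

*(i) If $R(\lambda)\xrightarrow p0$, every slope is estimated consistently. If also $L(\lambda)\to0$, then $\widehat{\boldsymbol\beta}\xrightarrow p\boldsymbol\beta_0$.*

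*(ii) Suppose that $V(\lambda)\to0$ and $\sqrt nR(\lambda)\xrightarrow p0$. Let $K$ be a nonempty set of slopes, or any nonempty set of coordinates if $\sqrt nL(\lambda)\to0$. Then*
$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)_K\xrightarrow p\mathbf 0,\qquad\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)_K\xrightarrow dN\big(0,(\mathbf A^{-1}\mathbf B\mathbf A^{-1})_{KK}\big),\qquad n\widehat{\boldsymbol\Omega}\xrightarrow p\mathbf A^{-1}\mathbf B\mathbf A^{-1}.\tag{6}$$

Theorem 2 covers the configurations of Pua's Theorem 3. He assumes that $\max_i\|\bar{\mathbf x}_i\|\le\kappa_n$ and $\max_i|\bar\epsilon_i|\le\gamma_n$ wpg 1, and his tuning condition implies $\kappa_n=o(\lambda)$, $2\gamma_n\le\lambda$, and $\lambda=o(\sqrt n)$. Hence $\max_i|v_i|\le\lambda$ wpg 1. Put all effects into $\mathbf b$, so that $V=L=Z=0$. With $s_1=O(1)$ large effects, listed first, and $s_2=o(\sqrt n/(\kappa_n\gamma_n))$ small ones, we have wpg 1
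$$\sqrt nR(\lambda)\le\frac{2\lambda}{\sqrt n}\sum_{i\le s_1}(1+\|\bar{\mathbf x}_i\|)+\frac{s_2(1+\kappa_n)\gamma_n}{\sqrt n}=o_p(1).$$
Here $\kappa_n$ is bounded away from zero unless $\bar{\mathbf x}_i=\mathbf 0$ almost surely, in which case $\widehat{\boldsymbol\beta}=\boldsymbol\beta^*$. So the whole vector $\widehat{\boldsymbol\beta}$ has his limit distribution, at his value of $\lambda$.

For unrelated effects, the theorem goes much further.

**Corollary 1 (Unrelated effects of arbitrary size).** *Assume A1–A4 with $\mathbf b=\mathbf 0$ and $1\le s=o(n)$. Then (6) holds for the slopes in each of the following cases:*

*(a) Pua's bounds $\kappa_n,\gamma_n$ hold, $\lambda\ge\|\boldsymbol\beta_0\|\kappa_n+\gamma_n$, and $s=o(n/\lambda^2)$.*

*(b) $\mathbb E[(1+\|\bar{\mathbf x}_i\|)|v_i|^p]<\infty$ for some $p>2$, $\lambda=n^{1/(2p-2)}$, and $s=o(n^{(p-2)/(p-1)})$.*

*(c) $\mathbb E\exp(v_i^2/M^2)<\infty$, $\lambda=M\sqrt{\log n}$, and $s=o(n/\log n)$.*

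The sequence of vectors $\mathbf a$ is arbitrary, so these limits are uniform in the sizes and positions of the effects.

### 2.3 Sharpness of the sparsity conditions

Let $\Phi$ be convex and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi(u)\ge u^2$ for $u\ge1$. Fix $d\ge2$ and $M\ge d$. Let $\mathcal P_n$ contain all processes (1) that satisfy A1–A3, have the constant 1 as first regressor, have at most $r$ nonzero $b_i$, and obey
$$\|\mathbf x_{it}\|\le M,\qquad\mathbf A\succeq\mathbf I/M,\qquad\mathbb E\epsilon_{it}^2\le M,\qquad\mathbb E\,\Phi(|v_i|/M)\le1.$$
Define
$$\omega_n=\frac{\sqrt s+r}n,\qquad\rho_n=\omega_n\Phi^{-1}(1/\omega_n).$$

**Theorem 3 (Minimax rate and exact threshold).** *Let $s$ and $r$ be integers in $[0,n/3]$ with $s+r\to\infty$, and let $k\ge2$.*

*(i) With $\lambda=M\Phi^{-1}(1/\omega_n)$, uniformly over $\mathcal P_n$,*
$$\widehat\beta_k-\beta_k^*=O_p(\rho_n),\qquad\widehat\beta_k-\beta_{k0}=O_p(n^{-1/2}+\rho_n).$$

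*(ii) Let $c=1/(120T)$. For all large $n$, every estimator $\check\beta_k$ satisfies*
$$\sup_{\mathcal P_n}\Pr\big(|\check\beta_k-\beta_k^*|\ge c\rho_n\big)\ge\frac13,\qquad\sup_{\mathcal P_n}\Pr\big(|\check\beta_k-\beta_{k0}|\ge c(n^{-1/2}+\rho_n)\big)\ge\frac13.$$

*Hence some estimator equals $\beta_k^*+o_p(n^{-1/2})$ uniformly over $\mathcal P_n$ if and only if $\sqrt n\rho_n\to0$. A uniformly $\sqrt n$-consistent estimator exists if and only if $\sqrt n\rho_n=O(1)$.*

The three rows of the table correspond to $\Phi(u)=u^p$, $(e^{2u}-1)/(e^2-1)$, and $(e^{u^2}-1)/(e-1)$. The lower bound holds for every fixed $T$, even though the nonconstant regressors in its proof are independent over time.

The restriction to slopes is essential. When $s\to\infty$, the proof also shows that the worst-case error for the intercept is at least of order $(s/n)\Phi^{-1}(n/s)$.

### 2.4 Choice of regularization parameter

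The values of $\lambda$ used so far depend on the tails, and in Theorem 3 also on the sparsity. The following procedure requires neither. Take $n\ge3$.

1. Set $\ell_n=\exp(\sqrt{\log n})$ and $\Lambda=\{2^j:j=0,1,\dots;\ 2^j\le\sqrt n/\log n\}$.
2. For each $\lambda\in\Lambda$, compute $\widehat V(\lambda)=n^{-1}\sum_i(|\bar y_i|\wedge\lambda)^2\,1\{|\bar y_i|>\ell_n\}$.
3. Let $\widehat\lambda$ be the largest $\lambda\in\Lambda$ with $\widehat V(\lambda)\le(\log n)^{-2}$, or 1 if there is none.

**Theorem 4 (Data-driven regularization).** *Assume A1–A4 with $\mathbf b=\mathbf 0$. Suppose that, for some unknown $p>2$,*
$$\mathbb E[(1+\|\bar{\mathbf x}_i\|)|v_i|^p]<\infty\qquad\text{and}\qquad1\le s=O\big(n^{(p-2)/(p-1)}/\log^2n\big).$$
*Then (6) holds for the slopes when $\widehat{\boldsymbol\beta}$ and $\widehat{\boldsymbol\Omega}$ are computed with $\widehat\lambda$.*

## 3 The panel lasso without separation

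One may ask whether a sharper analysis of the panel lasso would give Corollary 1. It would not, even with bounded errors.

Let $T=d=1$, $\beta_0=0$, and $\mathbf b=\mathbf 0$. Let $x_i$ be a fair random sign. Let $\epsilon_i$ be a fair random sign when $x_i=1$, and zero otherwise. The one-step panel lasso with threshold $\lambda$ solves $\sum_ix_i\psi_\lambda(y_i-x_i\theta)=0$. The two-step version applies OLS to the units whose one-step residual is at most $\lambda$ in absolute value.

**Proposition 1.** *Let $2\le\lambda\le n^{1/4}$ be nonrandom, $s/\sqrt n\to\infty$, and $s/n\to0$. Set $a_i=\lambda$ for $i\le s$ and $a_i=0$ otherwise. The one-step and two-step panel lasso estimators equal*
$$-\frac s{4n}(1+o_p(1))\qquad\text{and}\qquad-\frac{(\lambda+1)s}{4n}(1+o_p(1)),$$
*respectively, so neither is $\sqrt n$-consistent. The estimator (4), with its regularization parameter set to 1, satisfies (6).*

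These effects lie in the gap that Pua excludes. Whether a unit crosses the threshold depends on its error, and the distribution of that error depends on the regressor. The resulting bias accumulates over the $s$ units.

## 4 Concluding remarks

Oracle inference on slopes does not require finding the nonzero fixed effects. When they are unrelated to the regressors and errors, their distribution can be cancelled. The admissible number of effects is then of the order of the square of the number admissible under arbitrary dependence. No estimator does better over the classes in Theorem 3.

Some limitations remain. The estimator needs most unrelated effects to be zero. Its tail conditions involve $\bar{\mathbf x}_i^{\mathrm T}\boldsymbol\beta_0$ as well as the errors, as does Pua's tuning condition. The larger threshold does not cover lagged dependent variables, and the lower bound does not rule out gains from further dynamic restrictions. Finally, I have not studied the estimator by simulation, and the tuning rule is justified only asymptotically.

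## A Proofs

### A.1 Proof of Lemma 1

I first establish three properties of the norm:
$$\|\mu*\nu\|_\lambda\le|\nu|(\mathbb R)\,\|\mu\|_\lambda,\tag{7}$$
$$\|\delta_u-\delta_{u'}\|_\lambda\le|u-u'|\wedge2\lambda,\tag{8}$$
$$\Big|\int u\,d\mu\Big|\le4\|\mu\|_\lambda\quad\text{if $\mu$ is supported in }[-2\lambda,2\lambda].\tag{9}$$
Property (7) follows from translation invariance and the triangle inequality. For (8), put $\theta=|u-u'|/\lambda$. The squared norm is
$$2\lambda^2\{1-(1+\theta)e^{-\theta}\}=2\lambda^2\int_0^\theta\tau e^{-\tau}d\tau\le\lambda^2(\theta^2\wedge2).$$

For (9), rescale so that $\lambda=1$. Let $f(\tau)=\tau/2$ for $|\tau|\le2$ and $f(\tau)=3\operatorname{sgn}(\tau)e^{2-|\tau|}$ otherwise. Then $\int f^2=31/3<16$. For $|u|\le2$,
$$\int_2^\infty e^{-(\tau-u)}\{f(\tau)-\tau/2\}\,d\tau=e^{u-2}\big(\tfrac32-\tfrac32\big)=0,$$
and the corresponding integral over $(-\infty,-2)$ vanishes by symmetry. Therefore
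$$\int e^{-|\tau-u|}f(\tau)\,d\tau=\int e^{-|\tau-u|}\frac\tau2\,d\tau=u.$$
Integrating against $\mu$ and applying the Cauchy–Schwarz inequality gives (9).

Now let $E_j=\mu_j-F*\nu_j$ and $\Xi=\|E_1\|_\lambda+\sigma\|E_0\|_\lambda$. For every feasible pair,
$$\mu_1*\pi_0-\mu_0*\pi_1=F*(\nu_1*\pi_0-\nu_0*\pi_1)+(E_1*\pi_0-E_0*\pi_1).\tag{10}$$
By (7), the last bracket has norm at most $\Xi$. The first term on the right vanishes at $(\pi_0,\pi_1)=(\nu_0,\nu_1)$, so the minimum in (3) is at most $\Xi^2$. Put $D=\nu_1*\widehat\pi_0-\nu_0*\widehat\pi_1$. Evaluating (10) at the minimizer gives $\|F*D\|_\lambda\le2\Xi$.

Separate the atom of $F$ at zero and apply (7) to the rest:
$$\|F*D\|_\lambda\ge F\{0\}\|D\|_\lambda-(1-F\{0\})\|D\|_\lambda\ge(1-2\eta)\|D\|_\lambda.$$
The measures $\nu_0,\widehat\pi_0$ have mass one, and $\nu_1,\widehat\pi_1$ have mass zero. Hence $\int u\,dD=\int u\,d\nu_1-\int u\,d\widehat\pi_1$. Since $D$ is supported in $[-2\lambda,2\lambda]$, (9) completes the proof. ∎

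### A.2 Proof of Lemma 2

The calculation is a Hilbert space version of the permutation variance formula in Hoeffding (1951).

Permuting the pairs $(\mathbf X_i,\boldsymbol\epsilon_i)$ permutes the $(z_i,\tilde v_i)$ and leaves $\mathbf W_n$ and $\sigma$ unchanged. None of these involves $\mathbf b$. By A2, the law of $Z(\lambda)$ is therefore unchanged if each $a_i$ is replaced by $a_{\Pi(i)}$, where $\Pi$ is an independent uniform permutation. Condition on the regressors and errors, with $\mathbf W_n$ nonsingular and $\sigma>0$. Put
$$H_{ij}=z_i(\delta_{\tilde v_i+a_j}-F*\delta_{\tilde v_i}).$$
Since $\sum_jH_{ij}=0$, for $i\ne l$ we have
$$\mathbb E_\Pi\langle H_{i\Pi(i)},H_{l\Pi(l)}\rangle_\lambda=-\frac1{n(n-1)}\sum_j\langle H_{ij},H_{lj}\rangle_\lambda.$$
Moreover, $-\sum_{i\ne l}\langle H_{ij},H_{lj}\rangle_\lambda\le\sum_i\|H_{ij}\|_\lambda^2$ for each $j$. It follows that
$$\mathbb E_\Pi\Big\|\sum_iH_{i\Pi(i)}\Big\|_\lambda^2\le\Big(\frac1n+\frac1{n(n-1)}\Big)\sum_{i,j}\|H_{ij}\|_\lambda^2=\frac1{n-1}\sum_{i,j}\|H_{ij}\|_\lambda^2.$$
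An average minimizes the sum of squared distances, so (8) gives
$$\sum_j\|H_{ij}\|_\lambda^2\le z_i^2\sum_j\|\delta_{\tilde v_i+a_j}-\delta_{\tilde v_i}\|_\lambda^2\le z_i^2\,nV(\lambda).$$
Using $\sum_iz_i^2\le n\sigma^2$, we obtain $\mathbb E_\Pi\|U_1\|_\lambda^2\le\sigma^2V(\lambda)/(n-1)$. The same argument with 1 in place of $z_i$ gives $\mathbb E_\Pi\|U_0\|_\lambda^2\le V(\lambda)/(n-1)$. Thus $\mathbb EZ(\lambda)^2\le4V(\lambda)/(n-1)\le8V(\lambda)/n$. ∎

### A.3 Proof of Theorem 1

The pair $\nu_0=n^{-1}\sum_i\delta_{\tilde v_i}$, $\nu_1=n^{-1}\sum_iz_i\delta_{\tilde v_i}$ is feasible, because $\sum_iz_i=0$ and $n^{-1}\sum_i|z_i|\le\sigma$. Let
$$g_i=(|v_i|-\lambda)_++(|b_i|\wedge2\lambda),\qquad G=\frac1n\sum_i(|z_i|+\sigma)(g_i+\lambda/n).$$
We have $|v_i-\tilde v_i|\le(|v_i|-\lambda)_++\lambda/n$. By (8), $\|\delta_{\bar y_i}-\delta_{\tilde v_i+a_i}\|_\lambda\le g_i+\lambda/n$. Consequently,
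$$\|\mu_1-F*\nu_1\|_\lambda+\sigma\|\mu_0-F*\nu_0\|_\lambda\le\sigma Z(\lambda)+G.$$
Lemma 1 with $\eta=s/n$ yields
$$\Big|\int u\,d\widehat\pi_1-\frac1n\sum_iz_iv_i\Big|\le\frac{8(\sigma Z(\lambda)+G)}{1-2s/n}+\frac1n\sum_i|z_i|(g_i+\lambda/n).$$
The function $\psi_\lambda$ is 1-Lipschitz and bounded by $\lambda$, so
$$|\psi_\lambda(\bar y_i)-v_i|\le(|a_i|\wedge2\lambda)+g_i.\tag{11}$$
Subtract (2) from (4) and use $|\bar w|\le\sigma$ to get
$$|\widehat\beta_k-\beta_k^*|\le\frac{9(\sigma Z(\lambda)+G)}{1-2s/n}+|\bar w|L(\lambda).$$

Finally, $n^{-1}\sum_i\bar{\mathbf x}_i\bar{\mathbf x}_i^{\mathrm T}\preceq\mathbf W_n$ implies $\sigma^2\le\|\mathbf W_n^{-1}\|$. Therefore
$$|z_i|+\sigma\le|w_i|+2\sigma\le C_n(1+\|\bar{\mathbf x}_i\|),\qquad\frac1n\sum_i(|z_i|+\sigma)\le2\sigma\le C_n.$$
Hence $G\le C_n(R(\lambda)+\lambda/n)$, and (5) follows. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

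Under A2 and A4, $C_n=O_p(1)$. Also $\bar w=O_p(1)$ for every coordinate and $\bar w=O_p(n^{-1/2})$ for slopes.

For (i), Lemma 2 and $V(\lambda)\le4\lambda^2=o(n)$ give $Z(\lambda)=o_p(1)$. Since $L(\lambda)\le2\lambda=o(\sqrt n)$, the claims follow from (5).

For (ii), Lemma 2 gives $Z(\lambda)=o_p(n^{-1/2})$, and $L(\lambda)\le V(\lambda)^{1/2}\to0$. Every term in (5) is then $o_p(n^{-1/2})$ for $k\in K$. This proves the first two claims in (6).

For the third, it suffices by the law of large numbers and the Cauchy–Schwarz inequality to show that $n^{-1}\sum_i\|\mathbf X_i^{\mathrm T}(\widehat{\boldsymbol\epsilon}_i-\boldsymbol\epsilon_i)\|^2\xrightarrow p0$. We have
$$\mathbf X_i^{\mathrm T}(\widehat{\boldsymbol\epsilon}_i-\boldsymbol\epsilon_i)=T\bar{\mathbf x}_i\{\psi_\lambda(\bar y_i)-v_i\}-\mathbf X_i^{\mathrm T}\mathbf X_i(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0).$$
By (11), the average squared norm of the first term is at most
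$$2T^2\Big\{\frac1n\sum_i\|\bar{\mathbf x}_i\|^2(|a_i|\wedge2\lambda)^2+nR(\lambda)^2\Big\}.\tag{12}$$
The average in braces has expectation $V(\lambda)\,\mathbb E\|\bar{\mathbf x}_i\|^2\to0$, so (12) is $o_p(1)$.

For the second term, (5) shows that $\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=\theta_n\mathbf e_1+O_p(n^{-1/2})$ with $\theta_n=o_p(1)$. We may take $\theta_n=0$ unless the first regressor is constant. In that case $\mathbf X_i^{\mathrm T}\mathbf X_i\mathbf e_1=T\bar{\mathbf x}_i$, so $\theta_n\mathbf e_1$ contributes $o_p(1)$. The remainder contributes at most
$$O_p(1)\cdot\frac{\max_i\|\mathbf X_i\|^2}n\cdot\frac1n\sum_i\|\mathbf X_i\|^2=o_p(1),$$
because $\mathbb E\|\mathbf X_i\|^2<\infty$. This proves Theorem 2.

In every case of Corollary 1, $s\lambda^2=o(n)$, so $V(\lambda)\to0$ and $\lambda=o(\sqrt n)$. In case (a), $R(\lambda)=0$ wpg 1. The same is true in case (c), since $n\Pr(|v_i|>\lambda)\le\mathbb E[\exp(v_i^2/M^2)1\{|v_i|>\lambda\}]\to0$. In case (b),
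$$\mathbb ER(\lambda)\le\lambda^{1-p}\,\mathbb E\big[(1+\|\bar{\mathbf x}_i\|)|v_i|^p1\{|v_i|>\lambda\}\big]=o(\lambda^{1-p}),\tag{13}$$
which is $o(n^{-1/2})$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** By Chebyshev's inequality, $\mathbf W_n$ is nonsingular wpg 1, $C_n=O_p(1)$, and $\boldsymbol\beta^*-\boldsymbol\beta_0=O_p(n^{-1/2})$, all uniformly over $\mathcal P_n$. Also $\bar w=0$. Since $\Phi(u)/u$ is nondecreasing,
$$(|v_i|-\lambda)_+\le\lambda\frac{\Phi(|v_i|/M)}{\Phi(\lambda/M)}=\lambda\omega_n\Phi(|v_i|/M).$$
Thus $\mathbb ER(\lambda)\le3(1+M)\lambda\omega_n$. Lemma 2 gives $\mathbb EZ(\lambda)^2\le32\lambda^2s/n^2\le32\lambda^2\omega_n^2$. For large $n$ we also have $\lambda/n\le\lambda\omega_n$. Since $\lambda\omega_n=M\rho_n$, part (i) follows from (5).

**Two laws for the lower bound.** I use Le Cam's method with two mixtures. Let all nonconstant regressors $x_{itj}$ and additional variables $\xi_{it}$ be independent fair signs, so that $\mathbf A=T\mathbf I$. Take $q\in[\omega_n/20,\omega_n]$, to be specified below, and put $h=\Phi^{-1}(1/q)$. Then
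$$qh\ge\rho_n/20,\qquad qh^2\le1,\qquad nq\to\infty.$$
Given the regressors and the $\xi_{it}$, let the $J_i$ be independent, with $J_i=h\operatorname{sgn}(\bar x_{ik})$ with probability $q|\bar x_{ik}|$ and $J_i=0$ otherwise. Then $\mathbb E(J_i\mid\mathbf X_i)=qh\bar x_{ik}$ and $\mathbb E(J_i\mid\mathbf x_{it})=qhx_{itk}/T$. Consider the following laws.

- Law 0: $\boldsymbol\beta_0=\mathbf 0$ and $\epsilon_{it}=\xi_{it}$.
- Law 1: $\boldsymbol\beta_0=(qh/T)\mathbf e_k$ and $\epsilon_{it}=\xi_{it}+J_i-qhx_{itk}/T$.

Both satisfy A2 and A3. Under Law 1, $\mathbb E\epsilon_{it}^2\le1+qh^2\le2$ and $|v_i|\le1+|J_i|$. By convexity,
$$\mathbb E\,\Phi(|v_i|/M)\le\tfrac12\{\Phi(1)+q\Phi(h)\}=1.$$
The remaining bounds that define $\mathcal P_n$, and those for Law 0, are immediate.

Reveal the $\xi_{it}$ to the estimator, which can only help it. Then
$$S=\Big(\mathbf W_n^{-1}\frac1{nT}\sum_{i,t}\mathbf x_{it}\xi_{it}\Big)_k$$
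is observed, and $\beta_k^*=S$ under Law 0. The vector $n^{-1}\sum_i\bar{\mathbf x}_iJ_i$ has mean $(qh/T)\mathbf e_k$ and total variance at most $dqh^2/n=o(q^2h^2)$. Since $\mathbf W_n\xrightarrow p\mathbf I$, under Law 1 we have
$$\beta_k^*=S+\frac{qh}T(1+o_p(1)).\tag{14}$$
I now choose the effects so that the two distributions of the observations are within $1/5$ in total variation.

**Case $\sqrt s\ge r$.** Take $q=\sqrt s/(10n)$, $\eta=s/(2n)$, and $\mathbf b=\mathbf 0$. Under both laws, draw the $a_i/h$ i.i.d., independently of everything else, from the distribution on the integers with masses
$$m_0=1-\eta,\qquad m_j=\eta\,2^{-|j|-1}\quad(j\ne0).$$
Since $s\to\infty$ in this case, at most $s$ of the $a_i$ are nonzero wpg 1.

Given the regressors and the $\xi_{it}$, unit $i$ reveals a single integer. Its distribution is $m$ under Law 0. Under Law 1 it is a mixture of $m$ and a shift of $m$ by $\pm1$, with weight at most $q$ on the shift. We have $m_0^2/m_1\le4/\eta$, and $m_{j-1}/m_j\le2$ for $j\ne1$. By symmetry of $m$, the conditional $\chi^2$ divergence for one unit is at most
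$$q^2\Big(\sum_j\frac{m_{j-1}^2}{m_j}-1\Big)\le q^2\Big(\frac4\eta+1\Big)\le\frac{5q^2}\eta=\frac1{10n}.$$
For the whole sample it is at most $e^{1/10}-1$. The total variation distance is at most $\frac12(e^{1/10}-1)^{1/2}<1/5$.

**Case $\sqrt s<r$.** Take $q=r/(2n)$ and $\mathbf a=\mathbf 0$. Under Law 1, set $\mathbf b=\mathbf 0$. Under Law 0, set $b_i=J_i$ for all $i$ if at most $r$ of the $J_i$ are nonzero, and $\mathbf b=\mathbf 0$ otherwise. Since $r\to\infty$, the two samples coincide wpg 1.

**Reduction to testing.** In both cases, the two error probabilities of any test sum to at least $4/5$ for large $n$. Choose Law 1 when $\check\beta_k-S>qh/(2T)$. By (14), outside an event of vanishing probability this test errs only if $|\check\beta_k-\beta_k^*|\ge qh/(3T)$. Under one of the two mixtures, therefore,
$$\Pr\big(|\check\beta_k-\beta_k^*|\ge\rho_n/(60T)\big)\ge2/5-o(1),$$
where $o(1)$ does not depend on the estimator. Each mixture puts mass $1-o(1)$ on $\mathcal P_n$, which proves the first claim of (ii). The test that compares $\check\beta_k$ with $qh/(2T)$ gives the same bound for $|\check\beta_k-\beta_{k0}|$.

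For the term $n^{-1/2}$, keep the same regressors and set all effects to zero. Let the $y_{it}\in\{-1,1\}$ be conditionally independent with mean $\beta_{k0}x_{itk}$, where $\beta_{k0}$ is either $0$ or $(10nT)^{-1/2}$. Both processes lie in $\mathcal P_n$, and their $\chi^2$ divergence is at most $e^{1/10}-1$. The same argument gives the lower bound $n^{-1/2}/(60T)$. The larger of the two bounds is at least half their sum, which proves the second claim of (ii).

**The intercept.** Let $s\to\infty$, $q=s/(2n)$, and $h=\Phi^{-1}(1/q)$. Let $J_i=h$ with probability $q$ and $J_i=0$ otherwise, independently of everything else. The data $y_{it}=\xi_{it}+J_i$ can be read as having intercept $qh$ and no effects. They can also be read as having intercept zero and unrelated effects $a_i=J_i$, of which at most $s$ are nonzero wpg 1. The testing argument gives a lower bound of order $qh\ge\frac12(s/n)\Phi^{-1}(n/s)$. ∎

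### A.6 Proof of Theorem 4

Let $\zeta_n=n^{-1}\sum_iv_i^21\{|v_i|>\ell_n\}$. Its mean is $O(\ell_n^{2-p})$, so $\zeta_n=o_p((\log n)^{-2})$.

First I bound $\widehat\lambda$ from below. Let $\lambda_-$ be the largest element of $\Lambda$ not exceeding $\sqrt{n/s}/(2\log n)$. By the condition on $s$, it exists for large $n$ and is at least a constant multiple of $n^{1/(2p-2)}$. Since $\widehat V(\lambda)\le s\lambda^2/n+\zeta_n$, the value $\lambda_-$ passes the test in Step 3 wpg 1. On that event $\widehat\lambda\ge\lambda_-$, and (13) gives
$$R(\widehat\lambda)\le R(\lambda_-)=o_p(n^{-1/2}).$$

Next I bound $V(\widehat\lambda)$. Suppose that $|a_i|>2\ell_n$. If $|v_i|\le|a_i|/2$, then $|\bar y_i|\ge|a_i|/2>\ell_n$. Otherwise $|v_i|>\ell_n$ and $a_i^2\le4v_i^2$. Hence, for every $\lambda$,
$$V(\lambda)\le4\ell_n^2s/n+4\widehat V(\lambda)+4\zeta_n.$$
The first term is $o((\log n)^{-2})$. So, wpg 1, $\widehat\lambda$ belongs to the nonrandom set
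$$\Lambda_0=\{\lambda\in\Lambda:V(\lambda)\le5(\log n)^{-2}\}.$$
By Lemma 2,
$$\mathbb E\max_{\lambda\in\Lambda_0}nZ(\lambda)^2\le40|\Lambda|(\log n)^{-2}\to0.$$
Also $\widehat\lambda\le\sqrt n/\log n$ and $L(\widehat\lambda)=o_p(1)$. Inequality (5) holds for all $\lambda$ at once, so it gives $\widehat\beta_k-\beta_k^*=o_p(n^{-1/2})$ for every slope.

The proof for $\widehat{\boldsymbol\Omega}$ in Section A.4 carries over. The only change is to bound the average in (12) by its value at the largest element of $\Lambda_0$. ∎

### A.7 Proof of Proposition 1

Let $\eta=s/n$ and $\Psi(\theta)=n^{-1}\sum_ix_i\psi_\lambda(y_i-x_i\theta)$. This function is continuous and nonincreasing. For $\theta\in[-1,0]$, the truncated residual is $\epsilon_i-x_i\theta$ when $i>s$, and $\lambda+\min\{\epsilon_i-x_i\theta,0\}$ when $i\le s$. Therefore
$$\mathbb E\Psi(\theta)=-\Big(1-\frac\eta4\Big)\theta-\frac\eta4,\qquad\operatorname{Var}\Psi(\theta)\le\frac{4n+\lambda^2s}{n^2}=o(\eta^2).$$
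Evaluating $\Psi$ at $-(1\pm\varepsilon)\eta/4$ for each fixed $\varepsilon\in(0,1)$ shows that every root equals $-(\eta/4)(1+o_p(1))$.

In particular, the one-step estimate lies in $(-1,0)$ wpg 1. The second step then drops exactly the units $i\le s$ with $x_i=\epsilon_i=1$. Over the remaining $n(1+o(1))$ units,
$$\sum x_iy_i=\frac s4(\lambda-1)-\frac s2\lambda+O_p(\sqrt n+\lambda\sqrt s)=-\frac{(\lambda+1)s}4(1+o_p(1)).$$
This gives the second expression. The claim about (4) is Corollary 1(a) with $\beta_0=0$ and $\gamma_n=1$, which applies because $\mathbb Ex_i=0$. ∎
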